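\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\FF}{\mathbb F}
\newcommand{\pp}{\mathfrak p}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\hgt}{ht}

\title{How Much of a Graph Does a GCN Keep?\\ Normalized Walks Identify Almost All Graphs at Near-Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On graphs without node features, a graph convolutional network (GCN) computes one number per node and layer, a sum of degree-normalized walks. After sum pooling, one number per layer is left. It has not been known how much of the graph these numbers retain. In this paper, we prove that they typically retain all of it. The pooled representations of any $\lceil\sqrt n\log^4 n\rceil$ consecutive layers determine almost every $n$-node graph up to isomorphism. This holds at every width and for all weights for which the output is nonzero. The depth is optimal up to logarithmic factors, since the first $\sqrt n/\log^2 n$ layers determine almost no graph. The bias-free GIN, which counts unnormalized walks, needs depth $n^{1-o(1)}$ for the same task, so normalization reduces the necessary depth almost quadratically. As a consequence, almost every graph is determined by the spectra of $\mathcal L$ and $\mathcal L+J$, where $\mathcal L$ is its normalized Laplacian and $J$ is the all-ones matrix.
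\end{abstract}

\section{Introduction}
Message passing neural networks are usually compared through the Weisfeiler--Leman test. No such network separates more graphs than the test, and some architectures match it for suitable weights~\cite{xu,morris}. Because the test identifies almost all graphs~\cite{bes}, those architectures can represent a typical graph without loss.

Nikolentzos, Chatzianastasis and Vazirgiannis~\cite{ncv} asked which structural information standard models actually encode. When all nodes carry the same feature, they found that GAT and DGCNN encode none, that GIN-$0$ without biases encodes the number of walks from each node, and that GCN~\cite{kipf} encodes a sum of normalized walks. This says which statistics the models compute, but not what those statistics reveal about the graph. For GCN there is reason to expect very little. It gives the same output on all regular graphs of a given order, two nodes separated at one layer may collide at the next~\cite{ncv}, and deep layers oversmooth~\cite{oono}.

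In this paper, we show that a GCN loses nothing on a typical graph, even after its node representations have been added together. About $\sqrt n$ consecutive layers identify almost every graph on $n$ nodes, however deep in the network they lie. We prove a lower bound on the depth that matches up to logarithmic factors. The bias-free GIN-$0$ needs almost linear depth, so for this task the usual ranking of the two models is reversed. We finally apply the result to the spectral characterization of graphs. All results concern exact values and large $n$, and complete proofs are given in the appendix.

\section{Related Work}
The relation between message passing and the Weisfeiler--Leman test was established in~\cite{xu,morris} and extended to models that use degrees, such as GCN, in~\cite{geerts}. Walk counts describe networks without activation functions~\cite{barcelo} as well as the models of~\cite{ncv}. Walks of length at most three distinguish the nodes of a random graph from one another~\cite{vz}. The full $n\times n$ table of walk counts, one for each node and length, determines almost every graph~\cite{liu,ot}. Walk counts from a single node are studied in~\cite{fkvz}.

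The work closest to ours is the recent theorem of Xiang~\cite{xiang} that almost all graphs are determined by their generalized spectrum, that is, by the adjacency spectra of the graph and its complement. Almost all graphs are controllable~\cite{ot}, and for these the total numbers of walks of length less than $2n$ determine the generalized spectrum. Xiang's theorem therefore implies that a pooled GIN-$0$ of depth $2n$ identifies almost all graphs. That theorem concerns an integer matrix with independent entries, and its proof uses Seidel switching, which changes degrees. The matrix of a GCN has irrational entries that depend on one another through the degrees. We know of no earlier identification theorem for pooled normalized walks at any depth, and our depth is provably unattainable with pooled unnormalized walks. Our proof does not use~\cite{xiang}.

We borrow several ideas. Nodes of extreme degree serve as reference points in~\cite{bes}. Excluding primes from the denominators of a rational orthogonal matrix is the strategy of Wang and Xu~\cite{wangxu}. Recovering a linear system from block Hankel matrices and testing controllability on eigenvectors are classical in control theory~\cite{kailath}. Exposing a random matrix row by row while tracking the primes at which its rank is small follows Nguyen and Wood~\cite{nw}. A passage from typical to arbitrary competitors, like our Lemma~\ref{lem:count}, appears in~\cite{chen}.

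\section{Preliminaries}
\subsection{Notation}
Graphs are simple and undirected, with node set $[n]=\{1,\dots,n\}$. Logarithms are natural. We write $A$ for the adjacency matrix \emph{plus the identity}, $d_v$ for its $v$-th row sum, which we call the degree of $v$, and
\[
D=\operatorname{diag}(d_1,\dots,d_n),\qquad P=D^{-1}A,\qquad N=D^{-1/2}AD^{-1/2}.
\]
Every matrix $DP^k$ is symmetric. The all-ones vector is $\one$, the standard basis vectors are $e_v$, and $M[U,V]$ is the submatrix of $M$ with rows $U$ and columns $V$. The sum of normalized walks of length $k$ from $v$, and its total over the graph, are
\[
\tilde w_v^{(k)}=(N^k\one)_v,\qquad s_k(G)=\sum_v\tilde w_v^{(k)}=\one^\top N^k\one .
\]
A graph invariant \emph{identifies} $G$ if every graph on $[n]$ with the same value is isomorphic to $G$. \emph{Almost all} and \emph{almost no} graphs mean fractions $1-o(1)$ and $o(1)$ of the $2^{\binom n2}$ graphs on $[n]$.

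\subsection{Pooled Representations}
All nodes start with the feature $\mathbf h_v^{(0)}=1$. A GCN layer computes
\[
\mathbf h_v^{(k)}=\operatorname{ReLU}\Big(W^{(k)}\sum_uN_{vu}\mathbf h_u^{(k-1)}\Big).
\]
As in~\cite{ncv}, positive homogeneity and induction give $\mathbf h_v^{(k)}=\tilde w_v^{(k)}\mathbf c_k$, where $\mathbf c_0=1$ and $\mathbf c_k=\operatorname{ReLU}(W^{(k)}\mathbf c_{k-1})$. The pooled representation of layer $k$ is thus
\begin{equation}\label{eq:pool}
\mathbf h_G^{(k)}=\sum_v\mathbf h_v^{(k)}=s_k(G)\,\mathbf c_k .
\end{equation}
A GCN is \emph{nonzero} if its last layer is not identically zero. Then every $\mathbf c_k$ is nonzero, and $\mathbf h_G^{(k)}$ carries exactly the information in $s_k(G)$. Likewise, the pooled representation of a bias-free ReLU GIN-$0$ is $\one^\top A^k\one$ times a fixed vector. We consider readouts that concatenate the pooled representations of several layers, as in~\cite{xu,jk}.

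\section{How Much of a Graph Does a GCN Keep?}
Our main result makes no assumption on the width or on how the weights were obtained.

\begin{theorem}\label{thm:main}
There is a sequence $\varepsilon_n\to0$ such that, for every $k_0\ge1$, the numbers
\[
s_k(G),\qquad k_0\le k<k_0+\lceil\sqrt n\log^4n\rceil,
\]
identify at least a fraction $1-\varepsilon_n$ of the graphs on $[n]$. Consequently, so do the pooled representations of any $\lceil\sqrt n\log^4n\rceil$ consecutive layers of any nonzero GCN.
\end{theorem}

The competing graph in this statement is arbitrary. Some exceptional graphs are unavoidable, since $s_k(G)=n$ for every regular $G$.

\subsection{Can Fewer Layers, or Unnormalized Walks, Do the Same?}
The next theorem shows that the exponent $1/2$ is optimal, and that it is due to the normalization.

\begin{theorem}\label{thm:lower}
For all widths and weights, the pooled representations of the first $K$ layers identify almost no graph in each of the following cases:
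\begin{enumerate}
\item the model is a GCN and $K\le\sqrt n/\log^2n$;
\item the model is a bias-free GIN-$0$ and $K\le n/(2\sqrt{\log n})$.
\end{enumerate}
\end{theorem}

Counting the digits needed to write down $s_1,\dots,s_K$ would only give the exponent $1/4$ in the first part. The proof shows that most of those digits are determined by earlier layers. Table~\ref{tab:depth} collects the resulting picture for the four models of~\cite{ncv}.

\begin{table}[h]
\centering
\caption{Depth needed for pooled representations to identify almost all graphs.}
\label{tab:depth}
\begin{tabular}{lll}
\toprule
Model & Depth & Source\\
\midrule
GAT, DGCNN & no depth suffices & \cite{ncv}\\
GIN-$0$ without biases & $n^{1+o(1)}$ & \cite{xiang,ot} and Theorem~\ref{thm:lower}\\
GCN & $n^{1/2+o(1)}$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why Does Normalization Help?}
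A walk from $u$ to $v$ contributes a rational multiple of $\sqrt{d_ud_v}$ to $s_k$. Square roots of distinct squarefree integers are linearly independent over $\QQ$~\cite{besicovitch}, so pooling does not fully erase the endpoints of the walks. A random graph has $n^{1/2-o(1)}$ \emph{anchors}, nodes whose degree has a large prime factor that divides no other degree. The single number $s_k$ determines $(N^k)_{uv}$ for every pair of distinct anchors.

Walks of length $n^{1/2+o(1)}$ from the anchors span the whole space. Hence two typical graphs with the same pooled representations are related by a rational change of basis that fixes many anchors. The main step is to prove that this change of basis is integral. The difficulty is that $P$ has denominators, and a small prime divides a constant fraction of the degrees. We order the nodes by the power of the prime that divides their degree. A denominator then produces, at one level of this order, an eigenvector over a finite field that the anchors do not see. We show that a random graph has no such eigenvector at any level, over any field.

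\subsection{Do Deep Layers Forget the Graph?}
A layer can merge nodes that the preceding layer separates~\cite{ncv}. The uniformity in $k_0$ in Theorem~\ref{thm:main} shows that, for a typical graph, such losses do not accumulate.

For $k$ large enough in terms of $n$, even $s_k$ and $s_{k+1}$ suffice. Indeed, for $k\ge1$ the difference $s_k(G)-s_k(G')$ is a sum $\sum_\mu c_\mu\mu^k$ over finitely many nonzero reals. Unless all $c_\mu$ vanish, the terms of largest modulus make it nonzero for all large even $k$ or for all large odd $k$. There are finitely many pairs $G,G'$, so for large $k$ agreement at $k$ and $k+1$ implies agreement at every length. Oversmoothing makes the differences between typical graphs small, but does not make them zero.

\section{Spectral Characterization from the Viewpoint of Normalized Walks}
The generalized spectrum of a graph is equivalent to the pair of spectra of its adjacency matrix and of that matrix plus $J=\one\one^\top$. Our proof does not depend on the added self-loops, so it gives the counterpart of Xiang's theorem for the normalized Laplacian.

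\begin{corollary}\label{cor:spec}
Almost every graph is determined up to isomorphism by the spectra of $\mathcal L$ and $\mathcal L+J$, where $\mathcal L$ is its normalized Laplacian.
\end{corollary}

\section{Conclusion}
We determined, up to logarithmic factors, the depth at which the pooled representations of a GCN describe a typical graph completely. It is about $\sqrt n$, against about $n$ for the bias-free GIN-$0$. The result is about information, and we do not claim that the graph can be recovered efficiently or at machine precision. Any invariant that identifies almost all graphs needs about $n^2/2$ bits in total. It remains open whether a single pooled layer of polynomial depth suffices.

\begin{thebibliography}{99}
\small
\bibitem{bes} L. Babai, P. Erd\H os, S. Selkow. Random graph isomorphism. \emph{SIAM J. Comput.}, 1980.
\bibitem{barcelo} P. Barcel\'o, F. Geerts, M. Lanzinger, K. Pakhomenko, J. Van den Bussche. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332.
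\bibitem{besicovitch} A. Besicovitch. On the linear independence of fractional powers of integers. \emph{J. London Math. Soc.}, 1940.
\bibitem{chen} Y. Chen. The second reconstruction transition for random graphs from 2-neighborhoods. arXiv:2611.07890.
\bibitem{erdos} P. Erd\H os. A theorem of Sylvester and Schur. \emph{J. London Math. Soc.}, 1934.
\bibitem{fkvz} F. Fuhlbr\"uck, J. K\"obler, O. Verbitsky, M. Zhukovskii. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690.
\bibitem{geerts} F. Geerts, F. Mazowiecki, G. P\'erez. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. \emph{ICML}, 2021.
\bibitem{hp} F. Harary, E. Palmer. \emph{Graphical Enumeration}. Academic Press, 1973.
\bibitem{kailath} T. Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{kipf} T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
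\bibitem{liu} F. Liu, J. Siemons. Unlocking the walk matrix of a graph. arXiv:1911.00062.
\bibitem{morris} C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem{nw} H. Nguyen, M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. \emph{Invent. Math.}, 2022.
\bibitem{ncv} G. Nikolentzos, M. Chatzianastasis, M. Vazirgiannis. What do GNNs actually learn? Towards understanding their representations. arXiv:2304.10851.
\bibitem{oono} K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem{ot} S. O'Rourke, B. Touri. On a conjecture of Godsil concerning controllable random graphs. \emph{SIAM J. Control Optim.}, 2016.
\bibitem{vz} O. Verbitsky, M. Zhukovskii. Canonization of a random graph by two matrix-vector multiplications. arXiv:2312.03686.
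\bibitem{wangxu} W. Wang, C.-X. Xu. A sufficient condition for a family of graphs being determined by their generalized spectra. \emph{European J. Combin.}, 2006.
\bibitem{xiang} Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.
\bibitem{xu} K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\bibitem{jk} K. Xu et al. Representation learning on graphs with jumping knowledge networks. \emph{ICML}, 2018.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:spec}}
Throughout, $n$ is sufficiently large. Everything in this section holds both when $A$ has all diagonal entries $1$, as in the main text, and when it has all diagonal entries $0$.

\subsection{Typical Graphs}
Set
\[
\tau=\sqrt{n\log n},\quad \beta=\lceil\log^2n\rceil,\quad \nu=\Big\lceil\frac{\sqrt n}{\log^4n}\Big\rceil,\quad t=2\beta\nu,\quad m=\Big\lfloor\frac{\sqrt n\log^4n}{3}\Big\rfloor,
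\]
and let $\cW=\{a\in\ZZ:|a-n/2|\le\tau\}$. An integer $a\in\cW$ is \emph{marked} if it has a prime factor greater than $2\tau$. Such a prime divides $a$ exactly once and divides no other element of $\cW$. An \emph{anchor} is a node whose degree is marked and is shared by no other node. List the anchors by increasing degree, and let $T_1,T_2,T_3$ be the first three blocks of $t$ anchors.

A graph is \emph{typical} if it has the following four properties, which are invariant under isomorphism.
\begin{enumerate}[label=(T\arabic*),leftmargin=1.2cm]
\item All degrees lie in $\cW$. For all $u\ne v$, each of the four values of $(A_{uz},A_{vz})$ occurs for between $0.24n$ and $0.26n$ nodes $z\notin\{u,v\}$.
\item There are at least $3t$ anchors.
\item Let $T\in\{T_1,T_2,T_3\}$, let $q\ge1$ be an integer, and put $U=\{v\notin T:q\mid d_v\}$. For every field $\FF$ and $\lambda\in\FF$, no nonzero $y\in\FF^n$ supported on $U$ satisfies
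\[
(Ay)_v=\lambda\,(d_v/q)\,y_v\quad(v\in U),\qquad (Ay)_u=0\quad(u\in T).
\]
Here the integer $d_v/q$ is read in $\FF$.
\item For each $T\in\{T_1,T_2,T_3\}$, the vectors $P^je_u$ with $u\in T$ and $0\le j\le m$ span $\QQ^n$.
\end{enumerate}

\begin{proposition}\label{prop:rigid}
Let $k_0\ge1$. If $G$ and $G'$ are typical and $s_k(G)=s_k(G')$ for $k_0\le k\le k_0+2m+1$, then $G\cong G'$.
\end{proposition}

\begin{proposition}\label{prop:typical}
Almost all graphs are typical.
\end{proposition}

The next lemma removes the assumption that $G'$ is typical.

\begin{lemma}\label{lem:count}
Let $\mathcal T$ be an isomorphism-closed family containing almost all graphs on $[n]$. Every invariant that separates the non-isomorphic members of $\mathcal T$ identifies a fraction $1-o(1)$ of all graphs, with an error term that does not depend on the invariant.
\end{lemma}
\begin{proof}
Put $\Lambda=2^{\binom n2}/n!$. By P\'olya's theorem there are $(1+o(1))\Lambda$ isomorphism classes of graphs on $n$ nodes~\cite[Chapter 9]{hp}. At least $|\mathcal T|/n!=(1-o(1))\Lambda$ of them lie in $\mathcal T$, so $o(\Lambda)$ lie outside. Each outside class shares its value with at most one class in $\mathcal T$. Hence $o(\Lambda)$ classes are not identified, and each contains at most $n!$ graphs.
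\end{proof}

Theorem~\ref{thm:main} follows from these three statements and~\eqref{eq:pool}, because $2m+2\le\sqrt n\log^4n$. For Corollary~\ref{cor:spec}, take the diagonal of $A$ to be $0$, so that $\mathcal L=I-N$ on typical graphs. The identity
\[
\frac{\det(xI-\mathcal L-J)}{\det(xI-\mathcal L)}=1-\one^\top(xI-\mathcal L)^{-1}\one
\]
shows that the two spectra determine every $s_k$. They therefore separate non-isomorphic typical graphs, and Lemma~\ref{lem:count} applies. It remains to prove the two propositions.

\subsection{Proof of Proposition~\ref{prop:rigid}}
Primed symbols refer to $G'$.

\paragraph{Step 1: the anchors agree.}
Let $\one_a$ be the indicator vector of the nodes of degree $a$, and put $F_k(a,b)=\one_a^\top DP^k\one_b\in\QQ$. Since $N^k=D^{-1/2}(DP^k)D^{-1/2}$,
\begin{equation}\label{eq:split}
s_k(G)=\sum_{a,b\in\cW}\frac{F_k(a,b)}{\sqrt{ab}} .
\end{equation}
Group the terms by the squarefree part of $ab$. Square roots of distinct squarefree integers are linearly independent over $\QQ$~\cite{besicovitch}, so $s_k$ determines the sum of each group. If $a\ne b$ are marked, the squarefree part of $ab$ contains both of their large primes, so their group consists of $(a,b)$ and $(b,a)$ only. Thus $F_k(a,b)=F'_k(a,b)$ for distinct marked $a,b$ and all $k$ in the given range.

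By (T1), the off-diagonal entries of $DP^2=AD^{-1}A$ lie in $[0.48-o(1),0.52+o(1)]$, and its diagonal entries are $O(1)$. For $k\ge2$ and $v\ne w$,
\[
(DP^k)_{vw}=\sum_z(P^{k-2})_{vz}\,\frac{d_v}{d_z}\,(DP^2)_{zw}\in[0.47,0.53],
\]
because $P^{k-2}$ is stochastic and $(P^{k-2})_{vw}\le1/\min_zd_z$. The same holds in $G'$. Let $a\ne b$ be degrees of anchors of $G$. Then $F'_{k_0+1}(a,b)\in[0.47,0.53]$, which forces $G'$ to have exactly one node of each of these degrees. By symmetry, the two graphs have the same anchor degrees.

Relabel $G'$ so that anchors of equal degree coincide. Then $T_i=T_i'$, and for all $k$ in the given range,
\begin{equation}\label{eq:entries}
(DP^k)_{uv}=(D'P'^k)_{uv}\qquad(u\in T_i,\ v\in T_l,\ i\ne l).
\end{equation}

\paragraph{Step 2: equation~\eqref{eq:entries} holds for all $k\ge0$.}
Let $\cK_i$ have the columns $P^je_u$ for $u\in T_i$ and $0\le j\le m$. It has rank $n$ by (T4). By~\eqref{eq:entries},
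\begin{equation}\label{eq:hankel}
\cK_i^\top DP^k\cK_l=\cK_i'^\top D'P'^k\cK_l'\qquad(i\ne l)
\end{equation}
for $k\in\{k_0,k_0+1\}$. Since $P$ is self-adjoint for the positive definite form $D$, we have a $D$-orthogonal decomposition $\QQ^n=V\oplus\ker P$ with $V=\im P$, and $P$ is invertible on $V$. Let $\Pi$ be the projection onto $V$.

As $\cK_i^\top D$ is injective, the left side of~\eqref{eq:hankel} has kernel $\ker(\Pi\cK_l)$. The right side has kernel $\ker(\Pi'\cK'_l)$. So there are isomorphisms $\varphi_l:V\to V'$ with $\varphi_l\Pi\cK_l=\Pi'\cK'_l$, and
\[
(\varphi_ix)^\top D'P'^k\varphi_ly=x^\top DP^ky\qquad(x,y\in V,\ i\ne l)
\]
for $k\in\{k_0,k_0+1\}$. The form $D'P'^{k_0}$ is nondegenerate on $V'$, so comparing the two values of $k$ gives $P'\varphi_l=\varphi_lP$ on $V$. The last display therefore holds for every integer $k$. This gives~\eqref{eq:entries} for all $k\ge1$. For $k=0$, both sides of~\eqref{eq:entries} are zero. Hence~\eqref{eq:hankel} also holds for all $k\ge0$.

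\paragraph{Step 3: a rational change of basis.}
Equation~\eqref{eq:hankel} with $k=0$ gives $\ker\cK_l=\ker\cK'_l$. Hence $\cK'_l=Q_l\cK_l$ for an invertible rational matrix $Q_l$, and $Q_i^\top D'Q_l=D$ for $i\ne l$. As there are three indices, $Q_1=Q_2=Q_3=:Q$. Using also $k=1$ and writing $R=(Q^\top)^{-1}$, we obtain
\begin{equation}\label{eq:QR}
D'Q=RD,\qquad A'Q=RA .
\end{equation}
Let $T=T_1$. For $u\in T$ we have $Qe_u=e_u$, and $Re_u=e_u$ because $d_u=d_u'$. Since $Q^\top=R^{-1}$ and $R^\top=Q^{-1}$, the rows and columns of $Q$ and $R$ indexed by $T$ are those of the identity.

\paragraph{Step 4: $Q$ is integral.}
Suppose that a prime $p$ divides a denominator in $Q$ or $R$. Let $e\ge1$ be least such that $p^eQ$ and $p^eR$ have denominators prime to $p$, and let $\bar Q,\bar R$ be their reductions modulo $p$. These are not both zero, their rows and columns in $T$ vanish, and $A'\bar Q=\bar RA$. For $j\ge0$ put
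\[
U_j=\{v\notin T:p^j\mid d_v\},\qquad U'_j=\{w\notin T:p^j\mid d'_w\}.
\]
By~\eqref{eq:QR}, $d'_wQ_{wv}=R_{wv}d_v$. Comparing powers of $p$ shows that the columns of $\bar Q$ in $U_j$ are supported on $U'_j$, and the rows of $\bar R$ in $U_j'$ are supported on $U_j$. Define, over $\FF_p$,
\[
\bar Q_j=\bar Q[U'_j,U_j],\quad \bar R_j=\bar R[U'_j,U_j],\quad A_j=A[U_j,U_j],\quad \Delta_j=\operatorname{diag}(d_v/p^j)_{v\in U_j},
\]
and define $A'_j,\Delta'_j$ likewise. The support conditions and~\eqref{eq:QR} give
\begin{equation}\label{eq:level}
A'_j\bar Q_j=\bar R_jA_j,\qquad \Delta'_j\bar Q_j=\bar R_j\Delta_j,\qquad A'[T,U'_j]\,\bar Q_j=0,\qquad \bar R_j\,A[U_j,T]=0 .
\end{equation}
Take the largest $j$ for which $\bar Q_j$ and $\bar R_j$ are not both zero. Then the columns of $\bar Q$ in $U_{j+1}$ vanish, and so do the rows of $\bar R$ in $U'_{j+1}$.

We claim that $\Delta'_j$ is injective on $Y=\im\bar Q_j$. Suppose that $y=\bar Q_jx$ and $\Delta_j'y=0$. Then $y$ is supported on $U'_{j+1}$. The vector $A'_jy=\bar R_jA_jx$ vanishes on $U'_{j+1}$, and $A'[T,U'_j]y=0$. Property (T3) of $G'$, with $q=p^{j+1}$ and $\lambda=0$, gives $y=0$. Transposing~\eqref{eq:level} and using (T3) for $G$ shows in the same way that $\Delta_j$ is injective on $\im\bar R_j^\top$. Therefore
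\[
\rank\bar Q_j=\rank(\Delta'_j\bar Q_j)=\rank(\bar R_j\Delta_j)=\rank\bar R_j>0 .
\]
So $\Delta'_j$ maps $Y$ isomorphically onto $\im\bar R_j$, while $A'_j$ maps $Y$ into $\im\bar R_j$. The endomorphism $(\Delta'_j|_Y)^{-1}A'_j$ of $Y$ has an eigenvector $y$ over the algebraic closure of $\FF_p$. It satisfies $A'_jy=\lambda\Delta'_jy$ and $A'[T,U'_j]y=0$. This contradicts (T3) for $G'$ with $q=p^j$. Hence $Q$ is an integer matrix.

\paragraph{Step 5: conclusion.}
From $Q^\top D'Q=D$ we get $d_v=\sum_wd'_wQ_{wv}^2$. By (T1), $d_v<2\min_wd'_w$, so every column of $Q$ has a single nonzero entry, equal to $\pm1$. Thus $Q$ is a signed permutation matrix. Taking entrywise absolute values in $Q^\top A'Q=A$ gives $G\cong G'$. \qed

\subsection{Proof of Proposition~\ref{prop:typical}: Anchors}
Let $G$ be uniformly random. Property (T1) holds with probability $1-o(1)$ by Hoeffding's inequality and a union bound.

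\begin{lemma}\label{lem:anchors}
Property (T2) holds with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Define $x_0>0$ by $e^{2x_0^2/n}=\sqrt n\log n$, so that $x_0\sim\tau/2$. Let $\mathcal I\subset\cW$ consist of the first $h=\lceil20\sqrt{n/\log n}\rceil$ integers above $n/2+x_0$, and let $\mathcal I^*$ be the set of its marked elements.

We bound $|\mathcal I^*|$ by the argument of Erd\H os~\cite{erdos}. We have $\prod_{a\in\mathcal I}a=h!\binom{\max\mathcal I}{h}$. Every prime power dividing this binomial coefficient is at most $n$, and at most $|\mathcal I^*|$ primes above $2\tau$ divide it. Since $h\le\sqrt n$,
\[
(n/2)^h\le n^{h/2+\pi(2\tau)+|\mathcal I^*|}.
\]
The prime number theorem gives $\pi(2\tau)=(1/5+o(1))h$. Hence $|\mathcal I^*|\ge h/4$.

By the de Moivre--Laplace theorem and $x_0h=O(n)$, uniformly for $a\in\mathcal I$,
\[
\mu_a:=n\Pr[d_v=a]\sim\sqrt{2n/\pi}\;e^{-2(a-n/2)^2/n}=\Theta(1/\log n).
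\]
Conditioning on $A_{uv}$ and using the same estimate gives $\Pr[d_u=a,d_v=b]\sim\mu_a\mu_b/n^2$, uniformly for $u\ne v$ and $a,b\in\mathcal I$. Let $\mu=\sum_{a\in\mathcal I^*}\mu_a=\Theta(\sqrt n/\log^{3/2}n)$. By Chebyshev's inequality, with probability $1-o(1)$ there are $(1+o(1))\mu$ nodes with degree in $\mathcal I^*$. The expected number of pairs of such nodes with equal degrees is $O(\sum_{a\in\mathcal I^*}\mu_a^2)=o(\mu)$. By Markov's inequality, with probability $1-o(1)$ there are at least $\mu/2$ anchors. Finally, $t=O(\sqrt n/\log^2n)=o(\mu)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:typical}: Resampling at Fixed Degrees}
From now on we condition on a degree sequence that lies in $\cW$ and has at least $3t$ anchors. This fixes $D,T_1,T_2,T_3$. A probability is \emph{negligible} if it is $e^{-\Omega(\log^2n)}$, uniformly in the degree sequence. Union bounds over polynomially many events preserve negligibility. Fix $T\in\{T_1,T_2,T_3\}$ and divide it, in order of degree, into $\nu$ \emph{batches} of $\beta$ disjoint pairs.

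Let $C$ be a fixed set of at most $t$ nodes, partitioned into pairs $\{v,v'\}$. To \emph{resample $C$} means to condition further on $A[C,C]$, on $A[C^c,C^c]$, and on all sums $A_{vb}+A_{v'b}$ with $b\notin C$. This fixes the sets
\[
Z(v,v')=\{b\notin C:A_{vb}\ne A_{v'b}\}.
\]
What remains random is one vector $\xi_v=(A_{vb})_{b\in Z(v,v')}$ for each pair. Its number of ones is fixed by $d_v$, and all choices with these numbers of ones give the same degrees. Thus the vectors $\xi_v$ are independent, and each is uniform given its number of ones.

Call a pair \emph{balanced} if $Z(v,v')$ is nonempty and the proportion $\theta$ of ones in $\xi_v$ lies in $[1/3,2/3]$. Balance is determined by the conditioning, and (T1) implies that all pairs are balanced.

\begin{lemma}\label{lem:resample}
For a balanced pair, the following hold under the resampling.
\begin{enumerate}[label=(\alph*)]
\item Every event for $\xi_v$ has probability at most $n+1$ times its probability for independent Bernoulli$(\theta)$ coordinates.
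\item A system of affine equations of rank $\rho$ in $\xi_v$, over any field, holds with probability at most $(n+1)(2/3)^\rho$.
\item One affine equation in $\xi_v$ whose coefficients are not all equal, over any field, holds with probability at most $7/9$.
\end{enumerate}
\end{lemma}
\begin{proof}
The law of $\xi_v$ is the product law conditioned on its most likely number of ones, which gives (a). In (b), some $\rho$ coordinates are determined by the others, so we can apply (a). In (c), choose two coordinates with different coefficients. Their values differ with probability at least $2\theta(1-\theta)\ge4/9$. Exchanging them preserves the law, and on this event it changes the value of the linear form. So the equation fails with probability at least $2/9$.
\end{proof}

A node $b$ \emph{splits} a pair $\{u,u'\}$ if $A_{ub}\ne A_{u'b}$. Let $\mathcal E$ be the event that (T1) holds and that, for every batch and all distinct $b,b'$ outside that batch, at least $\beta/400$ of its pairs are split by both $b$ and $b'$.

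\begin{lemma}\label{lem:split}
The probability that (T1) holds and $\mathcal E$ fails is negligible.
\end{lemma}
\begin{proof}
Fix the batch and $b,b'$. Let $\Sigma$ be either the set of all pairs of the batch or the set of those split by $b'$. It suffices to show that the following event has negligible probability: (T1) holds, $|\Sigma|\ge\beta/20$, and $b$ splits fewer than $|\Sigma|/20$ pairs of $\Sigma$. Indeed, the first choice of $\Sigma$ then shows that every node outside the batch splits at least $\beta/20$ pairs, and the second choice gives $\beta/400$.

By (T1), for each $\{u,u'\}\in\Sigma$ at least $0.24n$ nodes $z$ satisfy $A_{uz}\ne A_{ub}$ and $A_{u'z}\ne A_{u'b}$. By averaging, some $z\notin\{b,b'\}$ outside the batch does so for at least $|\Sigma|/5$ pairs. These pairs lie inside $Z(b,z)$.

Now fix $z$ and resample $\{b,z\}$, which fixes $\Sigma$ and $Z(b,z)$. Suppose that $\{b,z\}$ is balanced and that at least $|\Sigma|/5\ge\beta/100$ pairs of $\Sigma$ lie inside $Z(b,z)$. Under the product law, $b$ splits these pairs independently, each with probability at least $4/9$. By Hoeffding's inequality and Lemma~\ref{lem:resample}(a), it splits fewer than a quarter of them with probability at most $(n+1)e^{-\Omega(\beta)}$. A union bound over $z$ finishes the proof.
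\end{proof}

\subsection{Proof of Proposition~\ref{prop:typical}: Eigenvectors over All Fields}
Property (T3) involves infinitely many fields and eigenvalues. We treat them together through the prime ideals of $\ZZ[x]$. For a matrix $M$ over $\ZZ[x]$ and a prime ideal $\pp$, let $\nul_\pp M$ be the dimension of its right kernel over the fraction field of $\ZZ[x]/\pp$. For $\lambda$ in a field $\FF$, the nullity of $M(\lambda)$ is $\nul_\pp M$, where $\pp$ is the kernel of evaluation at $\lambda$. Recall that a strict chain of prime ideals of $\ZZ[x]$ has at most three members, so that the height $\hgt\pp$ is $0$, $1$ or $2$.

\begin{lemma}\label{lem:primes}
Let $M$ have at most $n$ rows and columns, with entries $a+bx$ where $a,b\in\ZZ$ and $|a|,|b|\le n$. For each $c\ge1$, the set $\{\pp:\nul_\pp M\ge c\}$ has at most $n^4$ minimal elements.
\end{lemma}
\begin{proof}
If the set is nonempty, it consists of the primes containing all minors of a certain size. These minors have degree at most $n$ and coefficients of size $e^{O(n\log n)}$. If none is nonzero, the only minimal element is $(0)$. Otherwise write the nonzero minors as $fg_1,fg_2,\dots$, where $f$ is their greatest common divisor in $\ZZ[x]$. By Mignotte's bound $\|g\|_1\le2^{\deg g}\|fg\|_2$, the $g_i$ also have coefficients of size $e^{O(n\log n)}$.

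A minimal element that contains $f$ is generated by an irreducible factor of $f$. There are $O(n\log n)$ such factors, counting prime numbers. Every other minimal element contains all the $g_i$. Over $\QQ$ we can write $1=\sum_ih_ig_i$, and reducing $h_2,h_3,\dots$ modulo $g_1$ makes all $\deg h_i\le n$. This is a linear system with at most $2n+1$ equations. By Cramer's rule, the ideal of $\ZZ[x]$ generated by the $g_i$ contains a positive integer of size $e^{O(n^2\log n)}$. So the minimal element contains one of $O(n^2\log n)$ prime numbers $p$. Some $g_i$ is nonzero modulo $p$, and at most $n$ prime ideals contain both $p$ and that $g_i$. The total is $O(n^3\log n)$.
\end{proof}

Fix $q\le n$, since (T3) is vacuous for larger $q$. Put
\[
U=\{v\notin T:q\mid d_v\},\qquad M=(A-xD/q)[U,U],\qquad g=2\beta^2 .
\]

\begin{lemma}\label{lem:nullity}
The probability that $\mathcal E$ holds and $\nul_\pp M>g+2$ for some $\pp$ is negligible.
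\end{lemma}
\begin{proof}
List $U$ as $v_1,v_2,\dots$ and let $M_i$ be the leading $i\times i$ block of $M$. We have $\nul_\pp M_{i+1}\le\nul_\pp M_i+1$. Equality requires that the row $(A_{vv_1},\dots,A_{vv_i})$, where $v=v_{i+1}$, annihilates the kernel of $M_i$ at $\pp$. Call $\pp$ \emph{critical} for $M_i$ if it is minimal in $\{\pp:\nul_\pp M_i\ge c\}$ for some $c\in\{g,g+1,g+2\}$. There are at most $3n^4$ critical primes.

We first show that, on $\mathcal E$ and outside an event of negligible probability, the nullity never increases at a critical prime. The kernel at such a prime projects onto some set of $g$ coordinates. On $\mathcal E$, each of these coordinates has a neighbor and a non-neighbor among the $2\beta$ nodes of the first batch. It therefore lies in $Z(v,z)$ for one of these nodes $z$. So for some $z$, the projection of the kernel to the coordinates in $Z(v,z)$ has dimension at least $\beta$.

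Fix $i$ and $z$, and resample $\{v,z\}$. This fixes $M_i$, its critical primes and $Z(v,z)$. Suppose that the pair is balanced. By Lemma~\ref{lem:resample}(b), the new row annihilates some critical kernel with such a projection with probability at most $3n^4(n+1)(2/3)^\beta$. This is negligible, also after summing over $i$ and $z$.

Assume now that no increase occurs at a critical prime. We prove by induction on $i$ that $\nul_\pp M_i\le g+\hgt\pp$ for all $\pp$. This is clear for $i\le g$. If it first fails at $i+1$ and $\pp$, then $\nul_\pp M_i=g+\hgt\pp$. Every prime strictly inside $\pp$ has smaller height, and hence smaller nullity by the induction hypothesis. So $\pp$ is critical for $M_i$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:T3}
The probability that $\mathcal E$ holds and (T3) fails for $T$ is negligible.
\end{lemma}
\begin{proof}
Let $M^{(j)}$ be obtained from $M$ by appending the rows $A[\{u\},U]$ for all $u$ in the first $j$ batches. We need $\nul_\pp M^{(\nu)}=0$ for all $\pp$. Appending rows never increases a nullity.

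Resample the $j$-th batch, which fixes $M^{(j-1)}$. Suppose that $c=\max_\pp\nul_\pp M^{(j-1)}$ is positive. For each of the at most $n^4$ minimal primes with nullity $c$, fix a nonzero kernel vector $y$ and extend it by zero outside $U$. Choose $b\in U$ with $y_b\ne0$, and choose $b'\in T$ outside the batch, so that $y_{b'}=0$.

On $\mathcal E$, at least $\beta/400$ pairs $\{u,u'\}$ of the batch are balanced and split by both $b$ and $b'$. These conditions are determined by the conditioning. For each such pair, $(Ay)_u=0$ is an equation in $\xi_u$ whose coefficients are not all equal. By Lemma~\ref{lem:resample}(c) and independence, $y$ remains in the kernel with probability at most $(7/9)^{\beta/400}$. So, on $\mathcal E$ and outside an event of negligible probability, every batch lowers the nullity at all primes that are minimal among those of largest nullity, as long as this nullity is positive.

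Then any three consecutive batches lower the largest nullity $c>0$. Otherwise some $\pp_3$ has nullity $c$ after all three. It was not minimal before the third batch, so some $\pp_2\subsetneq\pp_3$ has nullity $c$ after two. Repeating this gives a chain $\pp_0\subsetneq\pp_1\subsetneq\pp_2\subsetneq\pp_3$, which is impossible. By Lemma~\ref{lem:nullity}, all nullities vanish after $3(g+2)\le\nu$ batches. A union bound over $q\le n$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:typical}: Short Walks Span the Space}

\begin{lemma}\label{lem:T4}
The probability that $\mathcal E$ and (T3) hold and (T4) fails for $T$ is negligible.
\end{lemma}
\begin{proof}
Choose a prime $p\in(n,2n]$, so that $D$ is invertible modulo $p$. If (T4) fails, the vectors in question do not span $\FF_p^n$ either. Since $DP^j$ is symmetric, there is then a nonzero $y\in\FF_p^n$ with $(P^jy)_u=0$ for all $u\in T$ and $0\le j\le m$.

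Put $U=[n]\setminus T$ and $P_U=P[U,U]$, and identify $\FF_p^U$ with the vectors supported on $U$. Then $P^jy=P_U^jy$ for $j\le m$, and the rows of $A[T,U]$ annihilate
\[
Y(y)=\operatorname{span}\{y,P_Uy,\dots,P_U^{m-1}y\}.
\]
If $\dim Y(y)<m$, this space is invariant under $P_U$. It then contains an eigenvector over the algebraic closure, contrary to (T3) with $q=1$. So $\dim Y(y)=m$.

Resample $T$, which fixes $P_U$. Fix $y\in\FF_p^U$ with $\dim Y(y)=m$, and choose $m$ coordinates onto which $Y(y)$ projects. On $\mathcal E$, all $\nu\beta$ pairs are balanced and each chosen coordinate splits at least $\nu\beta/400$ of them. Again these conditions are determined by the conditioning. The requirement that row $u$ annihilates $Y(y)$ is an affine system in $\xi_u$, whose rank is at least the number of chosen coordinates that split $\{u,u'\}$. These ranks add up to at least $m\nu\beta/400$. By Lemma~\ref{lem:resample}(b), independence and a union bound over $y$, the probability in the lemma is at most
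\[
(2n)^n\,(n+1)^{\nu\beta}\,(2/3)^{m\nu\beta/400}.
\]
This is negligible, because $\nu\beta\le n$ and $m\nu\beta\ge\frac14n\log^2n$.
\end{proof}

Lemmas~\ref{lem:anchors}, \ref{lem:split}, \ref{lem:T3} and~\ref{lem:T4}, applied to each of $T_1,T_2,T_3$, prove Proposition~\ref{prop:typical}. This completes the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:spec}.

\section{Proof of Theorem~\ref{thm:lower}}
Each value of an invariant identifies at most $n!$ graphs on $[n]$. It therefore suffices to show that the invariant takes $o(2^{\binom n2}/n!)$ values on a family containing almost all graphs.

\subsection{GCN}
Consider the graphs with all degrees in $\cW$, and put $r=|\cW|=O(\sqrt{n\log n})$. Let $B$ be the $n\times r$ matrix with columns $\one_a$, and let $F_k=B^\top DP^kB$. By~\eqref{eq:pool} and~\eqref{eq:split}, it is enough to show that there are $e^{o(n^2)}$ sequences $(F_0,\dots,F_K)$. We may assume $K\ge2$. Since $P$ is stochastic, all entries of $F_k$ lie in $[0,n^2]$. The matrices $F_0$ and $F_1$ are integral.

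For a rational matrix $X$, let $\delta(X)$ be the order of the group generated by its columns modulo $\ZZ$. Equivalently, $\delta(X)$ is the index of $\{c:Xc\text{ is integral}\}$ among all integer vectors $c$. This description gives $\delta(XY)\le\delta(X)\delta(Y)$, and the Smith normal form gives $\delta(X^\top)=\delta(X)$. For $k=2h+\epsilon$ with $\epsilon\in\{0,1\}$, define the block matrix
\[
H_k=(F_{i+j+\epsilon})_{0\le i,j\le h},\qquad \delta_k=\delta(H_k).
\]

\begin{lemma}\label{lem:delta}
We have $\delta_0=\delta_1=1$ and $\delta_k\le n^{nk}$.
\end{lemma}
\begin{proof}
Let $L_i=\ZZ^n+P\ZZ^n+\dots+P^i\ZZ^n$. The map $P$ sends $L_i/L_{i-1}$ onto $L_{i+1}/L_i$, and $|L_1/L_0|\le\det D\le n^n$. Thus $\cK=[B,PB,\dots,P^hB]$ satisfies $\delta(\cK)\le|L_h/L_0|\le n^{nh}$. Finally, $H_k=\cK^\top(DP^\epsilon)\cK$, and the middle factor is $D$ or $A$, which are integral.
\end{proof}

\begin{lemma}\label{lem:next}
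Let $k\ge2$. Given $F_0,\dots,F_{k-1}$ and $\rho=\delta_k/\delta_{k-2}$, there are at most $\rho^{3r}$ possibilities for $F_k$ modulo $\ZZ$.
\end{lemma}
\begin{proof}
Write
\[
H_k=\begin{pmatrix}H_{k-2}&X\\X^\top&F_k\end{pmatrix},
\]
where $H_{k-2}$ and $X$ are given. Let $\Lambda$ be the lattice of all $c\in\ZZ^r$ such that $Xc\equiv H_{k-2}c'$ modulo $\ZZ$ for some integer vector $c'$. Put $\rho_1=[\ZZ^r:\Lambda]$. Project the column group of $H_k$ modulo $\ZZ$ to its upper block of coordinates. The image has order $\delta_{k-2}\rho_1$. The kernel is therefore a subgroup $\Gamma\subset(\QQ/\ZZ)^r$ of order $\rho_2=\rho/\rho_1$.

Subgroups of this order correspond by duality to sublattices of index $\rho_2$ in $\ZZ^r$. In Hermite normal form, such a sublattice has at most $\rho_2^r$ choices of diagonal and then at most $\rho_2^r$ choices of the other entries. So there are at most $\rho_2^{2r}$ choices of $\Gamma$.

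For $c\in\Lambda$ and a corresponding $c'$, we have $F_kc-X^\top c'\in\Gamma$. Given $\Gamma$, the homomorphism $F_k:\ZZ^r\to(\QQ/\ZZ)^r$ thus has at most $\rho_2^r$ possible restrictions to $\Lambda$. Each restriction has at most $|\operatorname{Hom}(\ZZ^r/\Lambda,(\QQ/\ZZ)^r)|=\rho_1^r$ extensions. The total is at most $\rho_2^{3r}\rho_1^r\le\rho^{3r}$.
\end{proof}

By Lemma~\ref{lem:delta}, there are at most $n^{nK^2}$ sequences $(\delta_2,\dots,\delta_K)$. For each of them the ratios in Lemma~\ref{lem:next} telescope, with product $\delta_K\delta_{K-1}\le n^{2nK}$. Including the integer parts of the entries, the number of sequences $(F_0,\dots,F_K)$ is at most
\[
n^{nK^2}\cdot n^{6nKr}\cdot(n^2+1)^{r^2(K+1)} .
\]
For $K\le\sqrt n/\log^2n$, this is $\exp\big(O(n^2/\sqrt{\log n})\big)=e^{o(n^2)}$.

\subsection{GIN-$0$}
The pooled representation of layer $k$ is a function of the integer $\one^\top A^k\one\in[1,n^{k+1}]$. The first $K$ layers therefore take at most $n^{K(K+3)/2}$ values. For $K\le n/(2\sqrt{\log n})$, this is at most $e^{(1/8+o(1))n^2}$. Since $1/8<(\log2)/2$, it is $o(2^{\binom n2}/n!)$. \qed

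\end{document}
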